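# Control variates for bimodal targets: a critical degree and a factor of two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control variates of the form $\mathscr Lg$, where $\mathscr L$ is the Langevin generator, can be fitted by minimizing either the asymptotic variance of the diffusion or the variance under the target (the Zero Variance method). We ask how rich the class of functions $g$ must be before either fit has any effect on a bimodal target. Let $\pi\propto e^{-\beta U}$, where $U$ is a double well on $\mathbb R^d$, and let $g$ range over the polynomials of degree at most $\kappa\beta$. As $\beta\to\infty$, the first criterion has a sharp threshold $\kappa_c$. Below it the variance reduction factor tends to one, and above it this factor grows faster than any power of $\beta$. The threshold is given by a mountain pass problem in $\mathbb C^d$. The Zero Variance method has no effect below $2\kappa_c$, and the constant $2$ is optimal. Between $\kappa_c$ and $2\kappa_c$, every effective control variate increases the variance under the target exponentially. For the quartic double well, we compute the exponential rates of both methods for every $\kappa$.

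## 1 Introduction

Consider a smooth potential $U:\mathbb R^d\to\mathbb R$, an inverse temperature $\beta>0$ and the probability measure $\pi\propto e^{-\beta U}$. The integral $\pi(f)$ can be estimated by averaging $f$ along the Langevin diffusion with generator

$$\mathscr Lg=\Delta g-\beta\langle\nabla U,\nabla g\rangle. \tag{1}$$

Put $\tilde f=f-\pi(f)$ and let $\hat f$ solve Poisson's equation $\mathscr L\hat f=-\tilde f$. Writing $\|\cdot\|$ for the norm of $\mathrm L^2(\pi)$, the asymptotic variance of the time average is

$$\sigma^2(f)=2\pi(\hat f\tilde f)=2\|\nabla\hat f\|^2. \tag{2}$$

Since $\pi(\mathscr Lg)=0$, one may average $f+\mathscr Lg$ instead of $f$. The Zero Variance method [AC99, MSI13] chooses $g$, usually among polynomials, by minimizing $\operatorname{Var}_\pi(f+\mathscr Lg)$. Brosse, Durmus, Meyn, Moulines and Radhakrishnan [BDM+18] proposed to minimize

$$\sigma^2(f+\mathscr Lg)=2\|\nabla(\hat f-g)\|^2=\sigma^2(f)-4\pi(g\tilde f)+2\|\nabla g\|^2, \tag{3}$$

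which can be done without knowing $\hat f$. We call this the Langevin criterion.

In the experiments of [BDM+18], the two criteria perform similarly on log-concave posteriors. On a mixture of two Gaussians, with four Gaussian kernels as basis functions, the Langevin criterion is about four times better. With eight or more kernels the difference disappears. This suggests the following question. *For a bimodal target, how large must the class of control variates be before it reduces the variance, and how does the answer depend on the criterion?*

We answer it for polynomial classes and double wells in any dimension, as $\beta\to\infty$. If $D$ is the height of the barrier, then $\sigma^2(f)=e^{\beta D+o(\beta)}$. We show that polynomials of degree $\kappa\beta$ can remove an amount $e^{\beta D_\kappa+o(\beta)}$ of this variance, where $D_\kappa\le D$ is the mountain pass height of a plurisubharmonic envelope of $U$. The fraction removed jumps from $0$ to $1$ at the first value $\kappa_c$ for which $D_\kappa=D$. The Zero Variance method needs at least twice this degree, hence asymptotically at least $2^d$ times as many basis functions.

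Section 2 states these results and discusses earlier work. Section 3 treats dimension one and the quartic potential. Section 4 studies the envelope, and the remaining proofs occupy Sections 5 and 6 and the Appendix.

### Notation

Points of $\mathbb C^d$ are written $z=x+iy$ with $x,y\in\mathbb R^d$, and $|\cdot|$ is the Euclidean or operator norm. We set $K_R=[-R,R]^d$. The space $\mathrm C^\infty_{\rm poly}$ consists of the smooth functions on $\mathbb R^d$ whose derivatives of all orders grow at most polynomially. For real $k\geq0$, $\mathcal P_k$ is the space of real polynomials of total degree at most $k$.

The set $\mathrm{PSH}_\kappa$ consists of the plurisubharmonic functions $u$ on $\mathbb C^d$ such that $u(z)-\kappa\log(1+|z|^2)$ is bounded above. It contains $\beta^{-1}\log\sum_j|P_j|^2$ whenever the $P_j$ are finitely many polynomials of degree at most $\kappa\beta$, not all zero.

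Positive constants $c,C$ do not depend on $\beta$ and may vary. We write $a\asymp b$ when $cb\le a\le Cb$. Unless stated otherwise, $\beta$ is large and limits are taken as $\beta\to\infty$ with everything else fixed.

## 2 Polynomial control variates at low temperature

### 2.1 Assumptions and effective barrier

**H1.** $U\in\mathrm C^\infty_{\rm poly}$ and $U(x)/|x|\to\infty$ as $|x|\to\infty$. Outside a compact set, $|\nabla U|\ge c$ and $|\nabla^2U|\le C|\nabla U|^2$.

**H2.** $U$ has exactly three critical points, all nondegenerate: two minima $x_\pm$ with $U(x_\pm)=0$, and a saddle point of index one at the origin, with $U(0)=D>0$.

Both assumptions are in force throughout, and we fix $f\in\mathrm C^\infty_{\rm poly}$ with $f(x_+)\ne f(x_-)$.

By elementary Morse theory, $\{U<D\}$ has two components $\Omega_\pm\ni x_\pm$. Their closures cover $\{U\le D\}$ and meet only at $0$. We choose orthonormal coordinates such that

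$$U(x)=D-\tfrac12\mu_1x_1^2+\tfrac12\sum_{j\ge2}\mu_jx_j^2+O(|x|^3),\qquad \mu_j>0, \tag{4}$$

and such that $\pm x_1>0$ at the points of $\overline\Omega_\pm\setminus\{0\}$ near the origin.

We use a classical description of the bottom of the spectrum [HS85, HHS11]; see [Mic19, Section 2 and Theorem 2.8], applied to $U/2$ with $h=1/\beta$. The operator $-\mathscr L$ is essentially self-adjoint on $\mathrm C_c^\infty\subset\mathrm L^2(\pi)$. For some $c>0$ and all large $\beta$, its spectrum in $[0,c\beta]$ consists of two simple eigenvalues, $0$ and

$$\lambda\asymp\beta e^{-\beta D}. \tag{5}$$

It follows that $\sigma^2(f)\asymp1/\lambda$; see (15) below.

For $\kappa>0$, let $g_{\rm zv}$ minimize $\operatorname{Var}_\pi(f+\mathscr Lg)$ over $\mathcal P_{\kappa\beta}$. The two quantities to be compared are

$$\sigma^2_{\rm cv}(\kappa)=\min_{g\in\mathcal P_{\kappa\beta}}\sigma^2(f+\mathscr Lg),\qquad \sigma^2_{\rm zv}(\kappa)=\sigma^2(f+\mathscr Lg_{\rm zv}).$$

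Define the envelope of $U$ by

$$U_\kappa(z)=\sup\{u(z):u\in\mathrm{PSH}_\kappa,\ u\le U\text{ on }\mathbb R^d\},\qquad z\in\mathbb C^d, \tag{6}$$

and the effective barrier by

$$D_\kappa=\inf_{\gamma}\ \max_{t\in[0,1]}U_\kappa(\gamma(t)), \tag{7}$$

where $\gamma$ ranges over the continuous paths in $\mathbb C^d$ from $x_-$ to $x_+$.

**Proposition 1.** *The map $\kappa\mapsto D_\kappa$ is continuous and nondecreasing, with values in $(0,D]$. There exists $\kappa_c\in(0,\infty)$ such that $D_\kappa=D$ if and only if $\kappa\ge\kappa_c$.*

*Proof.* See Section 4.1. ∎

### 2.2 Main results

The variance that polynomials can remove obeys an Arrhenius law with barrier $D_\kappa$.

**Theorem 2.** *For every $\kappa>0$,*
$$\lim_{\beta\to\infty}\beta^{-1}\log\{\sigma^2(f)-\sigma^2_{\rm cv}(\kappa)\}=D_\kappa .$$

*Proof.* See Section 5.2. ∎

For $\kappa>\kappa_c$, this only says that the removed variance has the same exponential order as $\sigma^2(f)$. In fact almost all of the variance is removed.

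**Theorem 3.** *If $\kappa<\kappa_c$, then $\sigma^2_{\rm cv}(\kappa)/\sigma^2(f)\to1$. If $\kappa>\kappa_c$, then $\sigma^2_{\rm cv}(\kappa)/\sigma^2(f)=O(\beta^{-N})$ for every $N$.*

*Proof.* See Section 5.3. ∎

The threshold does not depend on $f$. We now turn to the Zero Variance method.

**Theorem 4.** *Let $\kappa<2\kappa_c$ and $\theta=\min\{2(D-D_{\kappa/2}),D\}>0$. Then*
$$\left|\sigma^2_{\rm zv}(\kappa)/\sigma^2(f)-1\right|\le e^{-\beta\theta/2+o(\beta)} .$$
*Moreover, if $g_\beta\in\mathcal P_{\kappa\beta}$ and $\limsup\sigma^2(f+\mathscr Lg_\beta)/\sigma^2(f)<1$, then*
$$\operatorname{Var}_\pi(f+\mathscr Lg_\beta)\ge e^{\beta\theta-o(\beta)} .$$

*Proof.* See Section 5.4. ∎

Since $\operatorname{Var}_\pi(f)$ is bounded, the two criteria are in conflict for $\kappa_c<\kappa<2\kappa_c$. Very effective control variates exist in this range, and each of them would be exponentially harmful under independent sampling. The range cannot be enlarged in general.

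**Proposition 5.** *For every $\varepsilon>0$ there exist a potential on $\mathbb R$ satisfying H1 and H2, and $\kappa<(2+\varepsilon)\kappa_c$, such that for $f(x)=x$ we have $\sigma^2_{\rm zv}(\kappa)/\sigma^2(f)\to0$ as $\beta\to\infty$ through the integers.*

*Proof.* See the Appendix. ∎

**Remark 6.** Suppose also that $U$ has bounded second and third derivatives and is strongly convex outside a ball. By [BDM+18, Section 3], the asymptotic variances of the unadjusted and Metropolis adjusted Langevin algorithms, multiplied by the step size, converge to (2) as the step size tends to zero. Our results describe these algorithms when that limit is taken first. They concern the exact minimizers of the two criteria. We make no claim about the sample size needed to estimate those minimizers.

### 2.3 Comparison with earlier work

A survey of control variates for MCMC is given in [SS24]. That least squares ignores autocorrelation is well known, and criteria based on the asymptotic variance are developed in [DK12, BDM+18, BIM+20]. Polynomials of higher degree are used with regularization in [SOMD23]. The limited performance of low degree polynomials on a bimodal mixture is reported numerically in [SO26]. Related difficulties of score-based methods with separated modes are analysed in [WK20, KHR23]. We know of no earlier result that identifies the degree required by a metastable target, or that separates the two criteria in terms of this degree.

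Several tools are borrowed. Up to normalization, (6) is the weighted extremal function of pluripotential theory [Sic81], [ST97, Appendix B]. Using it as a weight in Hörmander's estimate is a standard way to construct polynomials; see for instance [Ber09]. Comparison with translates, as in Lemma 11, is a classical device in the regularity theory of envelopes [BT76]. The error function profile in Section 5.3 is the Gaussian quasimode of [BLM22]. The factor two comes from a continuous version of a fact about electrical networks: no edge carries more than the total current [LP16, Chapter 3].

## 3 One dimensional example

For $d=1$, the threshold has a familiar meaning. Let $\nu_\kappa$ minimize $\int U\,d\nu-\iint\log|x-x'|\,d\nu\,d\nu$ among positive measures of mass $\kappa$ on $\mathbb R$. This equilibrium measure describes the limiting spectrum of Hermitian random matrices of size $\kappa\beta$ with density proportional to $e^{-\beta\operatorname{tr}U}$.

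**Proposition 7.** *If $d=1$, then $D_\kappa=\max_{[x_-,x_+]}U_\kappa$ and $\kappa_c=\inf\{\kappa:0\in\operatorname{supp}\nu_\kappa\}$.*

*Proof.* By [ST97, Theorems I.1.3 and I.4.1] and the continuity of $U_\kappa$ (Lemma 9), $U_\kappa(z)$ equals $2\int\log|z-t|\,\nu_\kappa(dt)$ plus a constant, and $U_\kappa=U$ on $\operatorname{supp}\nu_\kappa$. Hence $U_\kappa(x+iy)\ge U_\kappa(x)$, which gives the first claim. If $0\in\operatorname{supp}\nu_\kappa$, it follows that $D_\kappa=D$. If $\kappa>\kappa_c$, Proposition 12 below gives $U_\kappa(iy)\ge U_\kappa(0)+c|y|$ for small $y$. So $U_\kappa$ is not harmonic near $0$, and $0\in\operatorname{supp}\nu_\kappa$. ∎

Now take $U(x)=(x^2-1)^2$ and $f(x)=x$, so that $D=1$. Here the threshold is the merging of two spectral intervals studied in [BI03]. For $t,\kappa\ge1$ define

$$\varrho(t)=3\,\frac{\sqrt{1+3t}-1}{\sqrt{1+3t}+1},\qquad J(\kappa)=1-\int_1^\kappa\log\varrho(t)\,dt .$$

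Explicitly, $J(\kappa)=\frac23\sqrt{1+3\kappa}-\frac13-\kappa\log\varrho(\kappa)$. This function decreases from $1$ to $-\infty$. Let $\kappa_1\approx3.91$ and $\kappa_2\approx5.65$ solve $J(\kappa_1)=0$ and $J(\kappa_2)=-1$.

**Theorem 8.** *For the quartic potential, $\kappa_c=1$, and for $\kappa\le1$,*
$$D_\kappa=1-\sqrt{1-\kappa}+\kappa\log\frac{1+\sqrt{1-\kappa}}{\sqrt\kappa}.$$
*For all $\kappa<\kappa_1$ we have $\sigma^2_{\rm zv}(\kappa)/\sigma^2(f)\to1$. The exponential rates are as follows.*

| Range | $\lim\beta^{-1}\log\sigma^2_{\rm cv}(\kappa)$ | $\lim\beta^{-1}\log\sigma^2_{\rm zv}(\kappa)$ |
|---|---|---|
| $0<\kappa\le1$ | $1$ | $1$ |
| $1\le\kappa\le\kappa_1$ | $J(\kappa)$ | $1$ |
| $\kappa_1\le\kappa\le\kappa_2$ | $J(\kappa)$ | $1+2J(\kappa)$ |
| $\kappa_2\le\kappa$ | $J(\kappa)$ | $J(\kappa)$ |

*Proof.* See Section 6. ∎

Thus the Zero Variance method starts to work exactly when the Langevin criterion has removed the whole factor $e^\beta$. For richer classes it catches up on the exponential scale. This agrees qualitatively with the experiment recalled in the introduction.

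## 4 The envelope

### 4.1 Regularity and proof of Proposition 1

Let $G(\zeta)=\log|\zeta+\sqrt{\zeta^2-1}|\ge0$ be the Green function of $[-1,1]$. For $R\ge1$ put $\Gamma_R(z)=R\sum_jG(z_j/R)$. This function is continuous, belongs to $\mathrm{PSH}_{dR/2}$ and tends to infinity with $|z|$. Since $G(t)\le|t|$ on $\mathbb R$ and $\sinh G(\zeta)\ge|\operatorname{Im}\zeta|$,

$$\Gamma_R=0\text{ on }K_R,\qquad\Gamma_R(x)\le d|x|,\qquad\Gamma_R(x+iy)\ge\tfrac12\min(|y|,1). \tag{8}$$

For $u\in\mathrm{PSH}_\kappa$, $a\in\mathbb R^d$ and $r>0$, the maximum principle applied in each variable in turn gives

$$u(z)\le\max_{a+K_r}u+2\kappa\,\Gamma_1\big((z-a)/r\big). \tag{9}$$

Take $a=0$ and $r=1$, and use the growth of $U$. For every $\kappa$ and all sufficiently large $R$, we obtain

$$u\in\mathrm{PSH}_\kappa\ \text{ and }\ u\le U\text{ on }K_R\quad\Longrightarrow\quad u\le U_\kappa\text{ on }\mathbb C^d. \tag{10}$$

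The following properties are standard [Sic81].

**Lemma 9.** *The function $U_\kappa$ is continuous and nonnegative, belongs to $\mathrm{PSH}_\kappa$ and tends to infinity with $|z|$. It satisfies $U_\kappa(\bar z)=U_\kappa(z)$, and $U_\kappa\le U$ on $\mathbb R^d$.*

*Proof.* By (9), the competitors in (6) are uniformly bounded above on the unit ball. By the maximum principle on complex lines, they are then all bounded by $C+2\kappa\log^+|z|$. Hence the upper semicontinuous regularization $U_\kappa^*$ belongs to $\mathrm{PSH}_\kappa$. By (9) again, $U^*_\kappa(a)\le\max_{a+K_r}U$ for all real $a$ and all $r>0$. So $U_\kappa^*$ is a competitor, and equals $U_\kappa$.

The standard mollifications $U_\kappa^\epsilon\in\mathrm{PSH}_\kappa$ decrease to $U_\kappa$. By Dini's theorem, $\delta_\epsilon=\max_{K_R}(U_\kappa^\epsilon-U)_+\to0$. Then (10) gives $U^\epsilon_\kappa-\delta_\epsilon\le U_\kappa\le U_\kappa^\epsilon$, which proves continuity. Also by (10), $U_\kappa\ge\frac{2\kappa}{dR}\Gamma_R$. The last two assertions follow from the definition. ∎

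We need one family of test functions. For $a,p\in\mathbb R^d$ with $|p|\le1$, the function
$$q(x+iy)=\langle p,x-a\rangle-|x-a|^2+|y|^2$$
is pluriharmonic and is at most $1/4+|y|^2$. For $B\ge0$, set

$$w=\begin{cases}\max\{q,(2B+3)\Gamma_R-B\}&\text{if }|y|<1,\\ (2B+3)\Gamma_R-B&\text{if }|y|\ge1.\end{cases} \tag{11}$$

On $\{|y|=1\}$ we have $q\le5/4<3/2\le(2B+3)\Gamma_R-B$. Therefore $w\in\mathrm{PSH}_{(2B+3)dR/2}$. Moreover $w(a+iy)\ge0$ for all $y$.

*Proof of Proposition 1.* Monotonicity is clear, and a real path through the saddle gives $D_\kappa\le D$. Since $U\ge0$, we have $tU_\kappa\le U_{t\kappa}$ for $t\in(0,1]$. Thus $tD_\kappa\le D_{t\kappa}\le D_\kappa$, which proves continuity. By (9) with $a=x_+$ and $r$ small, $D_\kappa\to0$ as $\kappa\to0$.

It remains to show that $D_\kappa=D$ for some $\kappa$; positivity for all $\kappa$ then follows from the preceding inequality. Choose $M$ such that, for all $a$ in the compact set $\{U=D\}$ and all $x\in\mathbb R^d$,
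$$|\nabla U(a)|\le M,\qquad U(x)\ge D+\langle\nabla U(a),x-a\rangle-M|x-a|^2 .$$
Take $p=\nabla U(a)/M$ and $B=D/M$ in (11). On $\mathbb R^d$ we have $D+Mw=\max\{D+Mq,(2D+3M)\Gamma_R\}$. By (8) and H1, this is at most $U$ if $R$ is large. So for some $\kappa$ independent of $a$, we have $U_\kappa(a+iy)\ge D$ for all $y$. The real part of any path from $x_-$ to $x_+$ meets $\{U=D\}$, whence $D_\kappa=D$. ∎

### 4.2 Separation of the wells above the threshold

**Lemma 10.** *For $R\ge1$ and $\delta>0$, there exists $\epsilon>0$ with the following property. Let $F\in\mathrm C^2(\mathbb R^d)$ satisfy $|\nabla F|\le\epsilon$ and $|\nabla^2F|\le\epsilon$ on $K_R$, and let $a\in K_R$. Then some $v\in\mathrm{PSH}_\delta$ satisfies $v\le F$ on $K_R$ and*
$$v(a+iy)\ge F(a)+\epsilon\min(|y|,1)\quad\text{for all }y .$$

*Proof.* Fix $B$, depending only on $R$ and $d$, such that $q\ge-B$ on $K_R$ for all $a\in K_R$ and $|p|\le1$. Then $w=q$ on $K_R$. Take $\epsilon=2\delta/\{(2B+5)dR\}$, $p=\nabla F(a)/\epsilon$ and $v=F(a)+\epsilon(w+2\Gamma_R)$. The claims follow from Taylor's formula and (8). ∎

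For the rest of this section, fix $\kappa>\kappa_c$ and write
$$V=U_{\kappa_c},\qquad S=\{z\in\mathbb C^d:U_\kappa(z)\le D\}.$$
The set $S$ is compact. Choose $R$ so that (10) holds and the real part of every point of $S$ is interior to $K_R$. Let $\epsilon$ be given by Lemma 10 with $\delta=\kappa-\kappa_c$.

**Lemma 11.**

*(a) There exists $h_0>0$ such that for $x\in K_R$, $|x'-x|\le h_0$ and $y\in\mathbb R^d$,*
$$U_\kappa(x+iy)-U(x)\ge V(x'+iy)-U(x')+\epsilon\min(|y|,1). \tag{12}$$

*(b) If $x\in K_R$ and $V(x)<U(x)$, then $U_\kappa(x)>V(x)$.*

*(c) If $a$ is interior to $K_R$ and $V(a)=U(a)$, then in a complex neighbourhood of $a$,*
$$U_\kappa(x+iy)\ge U(x)+\epsilon|y|/2. \tag{13}$$

*Proof.* (a) Let $h=x-x'$. For small $h$, Lemma 10 applies to $F=U-U(\cdot-h)$ at the point $x$. The function $V(\cdot-h)+v$ belongs to $\mathrm{PSH}_\kappa$ and is at most $U$ on $K_R$. Apply (10) and evaluate at $x+iy$.

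(b) Apply Lemma 10 to a small bump function with $0\le F\le U-V$ and $F(x)>0$. Then $V+v\le U_\kappa$ by (10).

(c) Let $Q(z)$ be the second order Taylor polynomial of $U$ at $a$, plus $\sum_j(z_j-a_j)^2$. Choose $\rho\le h_0/2$ such that $U<Q$ for $0<|x-a|\le\rho$. The function $u=V-\operatorname{Re}Q$ is continuous and plurisubharmonic, and $u(a)=0$. For some $t_0>0$, it is negative on $\{|x-a|=\rho,\ |y|\le t_0\}$.

Let $0<|y|\le t_0$, and consider $\zeta\mapsto u(a+\zeta y/|y|)$ on the rectangle $|\operatorname{Re}\zeta|\le\rho$, $|\operatorname{Im}\zeta|\le|y|$. It is negative on the vertical sides. By the maximum principle and the symmetry $u(\bar z)=u(z)$, it is nonnegative somewhere on the upper side. So there is a real $x'$ with $|x'-a|\le\rho$ and
$$V(x'+iy)\ge\operatorname{Re}Q(x'+iy)\ge U(x')-C|y|^2 .$$
Inserting this into (12) gives (13) for $x$ near $a$ and small $y$. ∎

**Proposition 12.** *Inequality (13) holds near $0$. There is a continuous function $\varsigma:S\setminus\{0\}\to\{-1,1\}$ such that $\varsigma(x_\pm)=\pm1$, and $\varsigma(x+iy)=\operatorname{sign}x_1$ near $0$.*

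*Proof.* Let $O=\{V<D\}\subset\mathbb C^d$. Since $D_{\kappa_c}=D$, the points $x_\pm$ lie in different components of $O$. Let $O_+$ be the component of $x_+$ and $O_-=O\setminus O_+$. These sets are open, and $\Omega_\pm\subset O_\pm$. Put
$$A=\{a\in\mathbb R^d:V(a)=U(a)=D\}.$$
We have $0\in A$, since otherwise the connected set $\Omega_-\cup\{0\}\cup\Omega_+$ would lie in $O$. Lemma 11(c) now gives the first assertion.

If $z\in S\setminus O$, then $V(z)=U_\kappa(z)=D$. By (12) with $x'=x$, the point $z$ is real, and by Lemma 11(b) it belongs to $A$. Hence $S\subset O\cup A$.

Define $\varsigma=\pm1$ on $O_\pm\cup(\overline\Omega_\pm\setminus\{0\})$. These two sets are disjoint and cover $S\setminus\{0\}$. Continuity is clear at points of $O$. The remaining assertions follow from the next claim.

*If $a\in A$ and $z=x+iy\in S\setminus\{0\}$ is close enough to $a$, then $x\in\overline\Omega_{\varsigma(z)}\setminus\{0\}$.*

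By (13), $U(x)\le D-\epsilon|y|/2$. If $y=0$, the claim holds by the definition of $\varsigma$. If $y\ne0$, then $x$ lies in one of the wells, say $\Omega_+$, and we must show that $z\in O_+$.

There is $\eta>0$ such that every $x$ near $a$ is joined to a point $x'$ with $U(x')\le D-\eta$ by a real path that stays within $h_0$ of $x$ and along which $U$ does not increase. To see this, use $U$ as a local coordinate if $a\ne0$, and Morse coordinates if $a=0$. By (12) and $U_\kappa(z)\le D$, the translate of this path by $iy$ lies in $O$. Since $V(x')\le D-\eta$, uniform continuity shows that the segment from $x'+iy$ to $x'$ also lies in $O$ when $y$ is small. As $x'\in\Omega_+$, we conclude that $z\in O_+$. ∎

## 5 Proofs of Theorems 2, 3 and 4

### 5.1 Preliminary results

Let $\psi$ be a normalized eigenfunction for $\lambda$, and decompose functions as $g=\pi(g)+\pi(g\psi)\psi+g^\perp$. For $g$ in the domain of $\mathscr L$, which contains $\mathrm C^\infty_{\rm poly}$, the spectral theorem gives

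$$c\beta\|g^\perp\|^2\le\|\nabla g^\perp\|^2\le\min\{\|\nabla g\|^2,\ \|\mathscr Lg\|^2/(c\beta)\}. \tag{14}$$

By Laplace's method, $\int e^{-\beta U}\asymp\beta^{-d/2}$, and $\pi$ converges with all its moments to $m_+\delta_{x_+}+m_-\delta_{x_-}$, where $m_\pm>0$. Fix $\chi_0\in\mathrm C_c^\infty$ equal to $\pm1$ near $x_\pm$. Then $\|\nabla\chi_0\|\to0$. For a suitable sign of $\psi$, (14) shows that $\psi-\tilde\chi_0/\|\tilde\chi_0\|$ tends to zero in norm. Consequently

$$\pi(f\psi)\to\sqrt{m_+m_-}\,\{f(x_+)-f(x_-)\}\ne0,\qquad\sigma^2(f)=2\pi(f\psi)^2/\lambda+O(1/\beta). \tag{15}$$

Let $B_\pm$ be fixed small balls centred at $x_\pm$. The functional $g\mapsto\pi(g\mid B_+)-\pi(g\mid B_-)$ has bounded norm on $\mathrm L^2(\pi)$ and vanishes on constants. Its value at $\psi$ tends to $(m_+m_-)^{-1/2}$. Hence

$$\|\tilde g\|\le C\sup_{x\in B_+,\,x'\in B_-}|g(x)-g(x')|+C\|g^\perp\|. \tag{16}$$

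We also use Nikolskii's inequality, which follows by expanding in Legendre polynomials. For a cube $Q$ and $P\in\mathcal P_k$,

$$\sup_QP^2\le(k+1)^{2d}\,|Q|^{-1}\int_QP^2\,dx. \tag{17}$$

The next lemma limits what polynomials can do. Its second inequality is the source of the factor two.

**Lemma 13.** *Let $\kappa>0$. Uniformly over $g\in\mathcal P_{\kappa\beta}$,*
$$\|\tilde g\|^2\le e^{\beta D_\kappa+o(\beta)}\|\nabla g\|^2,\qquad\|\tilde g\|^2\le e^{2\beta D_{\kappa/2}+o(\beta)}\|\mathscr Lg\|^2 .$$

*Proof.* We may assume that $g$ is not constant. Put $N_1=\|\nabla g\|$ and $N_2=\|\mathscr Lg\|$. Fix $R$ such that (10) holds for $\kappa$ and for $\kappa/2$. We first show that for $t\in\{1,2\}$,

$$|\nabla g(x)|^2\le\beta^CN_t^2\,e^{t\beta U(x)},\qquad x\in K_R. \tag{18}$$

Let $Q$ be the cube of side $1/\beta$ centred at $x$. The density of $\pi$ on $Q$ is at least $ce^{-\beta U(x)}$, so (17) gives
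$$\sup_Q|\nabla g|^2\le\beta^Ce^{\beta U(x)}\int_Q|\nabla g|^2\,d\pi .$$
This proves (18) for $t=1$.

For $t=2$, let $a=\min_Qg$, $b=\max_Qg$ and $T(s)=\min\{(s-a)_+,b-a\}$. We have $a<g<b$ almost everywhere on $Q$. Integration by parts yields
$$\int_Q|\nabla g|^2d\pi\le\pi\big(\langle\nabla T(g),\nabla g\rangle\big)=-\pi\big(T(g)\mathscr Lg\big)\le(b-a)N_2\le N_2\sup_Q|\nabla g| .$$
Combining the last two displays gives $\sup_Q|\nabla g|\le\beta^Ce^{\beta U(x)}N_2$, which is (18) for $t=2$.

Now extend $g$ to $\mathbb C^d$. The function $(t\beta)^{-1}\log\{\sum_j|\partial_jg|^2/(\beta^CN_t^2)\}$ belongs to $\mathrm{PSH}_{\kappa/t}$. By (18) and (10), it is at most $U_{\kappa/t}$ everywhere. Given $\eta>0$, choose a polygonal path from $x_-$ to $x_+$ in $\mathbb C^d$, and balls $B_\pm$, on all of which $U_{\kappa/t}\le D_{\kappa/t}+\eta$. Integrating $dg$ along the path and along radii of the balls, we get
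$$\sup_{x\in B_+,\,x'\in B_-}|g(x)-g(x')|^2\le C\beta^CN_t^2\,e^{t\beta(D_{\kappa/t}+\eta)} .$$
By (14), $\|g^\perp\|\le N_t$. The lemma follows from (16), since $\eta$ is arbitrary. ∎

To construct polynomials we use [Hör90, Theorem 4.4.2]. It states that if $u$ is plurisubharmonic on $\mathbb C^d$ and $\omega$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\omega|^2e^{-u}<\infty$, then $\bar\partial v=\omega$ has a solution satisfying
$$\int|v|^2e^{-u}(1+|z|^2)^{-2}\le\int|\omega|^2e^{-u}.$$
We write $\Delta_{2d}$ for the Laplacian of $\mathbb C^d=\mathbb R^{2d}$.

**Lemma 14.** *Let $\kappa>0$ and $E\in\mathbb R$. Let $\phi=\phi_\beta$ be smooth functions on $\mathbb C^d$, supported in a fixed ball and real on $\mathbb R^d$, such that*
$$|\bar\partial\phi|^2+|\Delta_{2d}\phi|^2\le Ce^{\beta(U_\kappa-E)} .$$
*Then there exists $g\in\mathcal P_{\kappa\beta+1}$ with $\|g-\phi\|^2+\|\nabla(g-\phi)\|^2\le e^{-\beta E+o(\beta)}$.*

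*Proof.* Solve $\bar\partial v=\bar\partial\phi$ with
$$\int|v|^2e^{-\beta U_\kappa}(1+|z|^2)^{-2}\le Ce^{-\beta E}.$$
The function $P=\phi-v$ is entire and square integrable against $(1+|z|^2)^{-\kappa\beta-2}$. Monomials are orthogonal on spheres, so $P$ is a polynomial of degree less than $\kappa\beta+2-d$.

Since $\Delta_{2d}v=\Delta_{2d}\phi$, the interior estimate for the Laplacian on the complex ball $B(x,r)$ gives, for real $x$ and $r\le1$,
$$|v(x)|^2+|\nabla v(x)|^2\le C_r\Big(\int_{B(x,r)}|v|^2+\sup_{B(x,r)}|\Delta_{2d}\phi|^2\Big)\le C_r(1+|x|)^4\exp\Big(\beta\sup_{B(x,r)}U_\kappa-\beta E\Big).$$
Fix $\eta>0$. By Lemma 9, for small $r$ we have $\sup_{B(x,r)}U_\kappa\le U(x)+\eta$ for all real $x$. Outside a compact set this supremum is also at most $U(x)/2$. Integration against $\pi$ therefore gives the bound $C\beta^{d/2}e^{-\beta(E-\eta)}$. Take $g=\operatorname{Re}P$ on $\mathbb R^d$. ∎

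### 5.2 Proof of Theorem 2

Optimizing (3) over the multiples of each $g$ gives
$$\sigma^2(f)-\sigma^2_{\rm cv}(\kappa)=2\sup_{g\in\mathcal P_{\kappa\beta},\ \nabla g\ne0}\frac{\pi(g\tilde f)^2}{\|\nabla g\|^2}.$$
The upper bound follows from Lemma 13 and the Cauchy–Schwarz inequality.

For the lower bound, let $\kappa'<\kappa$ and $0<E<D_{\kappa'}$. The points $x_\pm$ lie in different components of the open set $\{U_{\kappa'}<D_{\kappa'}\}$. So there is a fixed real $\phi\in\mathrm C^\infty_c(\mathbb C^d)$ that is locally constant near the compact set $\{U_{\kappa'}\le E\}$ and satisfies $\phi(x_\pm)=\pm1$. Lemma 14 applies with $\kappa'$ and $E$, and provides $g\in\mathcal P_{\kappa\beta}$.

On $\mathbb R^d$, the gradient of $\phi$ is supported in $\{U>E\}$. Hence $\|\nabla g\|^2\le e^{-\beta E+o(\beta)}$. On the other hand,
$$\pi(g\tilde f)=\pi(\phi\tilde f)+o(1)\to2m_+m_-\{f(x_+)-f(x_-)\}\ne0 .$$
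The lower limit in Theorem 2 is therefore at least $E$. Let $E\uparrow D_{\kappa'}$, then $\kappa'\uparrow\kappa$, and use Proposition 1. ∎

### 5.3 Proof of Theorem 3

The case $\kappa<\kappa_c$ follows from Theorem 2, (5) and (15). For the other case, it suffices to prove the bound with $\mathcal P_{\kappa\beta+1}$ in place of $\mathcal P_{\kappa\beta}$ for every $\kappa>\kappa_c$. Fix such a $\kappa$ and an integer $N\ge1$, and let $S$ and $\varsigma$ be as in Section 4.2.

**Step 1: the profile at the saddle.** Put $h=1/\beta$, and give weight $1$ to each $x_j$ and weight $2$ to $h$. We construct a real polynomial $\ell=\ell_1+\dots+\ell_N$ in $(x,h)$, with $\ell_j$ of weight $j$, such that

$$\mathcal R:=\langle\nabla U,\nabla\ell\rangle+\ell|\nabla\ell|^2-h\Delta\ell=O\big((|x|+\sqrt h)^{N+1}\big). \tag{19}$$

By (4), the choice $\ell_1=\sqrt{\mu_1}\,x_1$ cancels the terms of weight one. For $j\ge2$, the terms of weight $j$ are
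$$\Big(\mu_1+\sum_i\mu_ix_i\partial_i-h\Delta\Big)\ell_j$$
plus an expression involving only $\ell_1,\dots,\ell_{j-1}$. On the monomials of weight $j$, ordered by the power of $h$, this operator is triangular with positive diagonal. So $\ell_j$ can be chosen to cancel these terms.

Let $\ell^0$ be the value of $\ell$ at $h=0$. On bounded subsets of $\mathbb C^d$ we have $\beta\ell^2=\beta(\ell^0)^2+O(1)$.

Let $\Theta=2\Phi-1$, where $\Phi$ is the standard Gaussian distribution function, extended to an entire function. Integrating $\Theta'$ along a horizontal half-line shows that

$$|\Theta(\zeta)\mp1|\le e^{-\operatorname{Re}(\zeta^2)/2}\qquad\text{if }\pm\operatorname{Re}\zeta\ge0. \tag{20}$$

**Step 2: extension to $\mathbb C^d$.** We can choose $r>0$, with $2r<|x_\pm|$, such that for $0<|z|\le2r$,

$$U_\kappa(z)+\operatorname{Re}\{\ell^0(z)^2\}\ge D+c|z|^2,\qquad\text{and}\qquad\varsigma(z)\operatorname{Re}\ell^0(z)>0\ \text{ if }z\in S. \tag{21}$$

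Indeed, by (13) and (4), the left side of the first inequality is at least
$$D+\tfrac12\sum_j\mu_jx_j^2+\tfrac\epsilon2|y|-\mu_1y_1^2-C|z|^3 .$$
For small $z\in S$, (13) and (4) force $|z|\le C|x_1|$. So $\operatorname{Re}\ell^0(z)$ has the sign of $x_1$, which is $\varsigma(z)$ by Proposition 12.

Let $\vartheta$ be a real cutoff function, equal to $1$ on $\{|z|\le r\}$ and supported in $\{|z|<2r\}$. By Proposition 12, there is a real $\chi\in\mathrm C_c^\infty(\mathbb C^d)$ that equals $\varsigma$ on the compact set $S\cap\{|z|\ge r\}$ and is locally constant near it. Define
$$\phi=\vartheta\,\Theta(\sqrt\beta\,\ell)+(1-\vartheta)\chi .$$
This function is holomorphic on $\{|z|<r\}$. We claim that for some $\eta>0$, all its partial derivatives of orders one and two in $\mathbb R^{2d}$ satisfy

$$|\partial^\alpha\phi|^2\le Ce^{\beta(U_\kappa-D-\eta)}\qquad\text{on }\{|z|\ge r\}. \tag{22}$$

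By compactness, it suffices to prove this near each point $z_0$ with $|z_0|\ge r$, with $\eta$ depending on $z_0$.

If $|z_0|>2r$, then $\phi=\chi$ nearby. Either $\chi$ is constant near $z_0$, or $U_\kappa(z_0)>D$. In both cases (22) holds.

Suppose now that $r\le|z_0|\le2r$. The derivatives of orders one and two of $\Theta(\sqrt\beta\ell)$ have squared modulus at most $\beta^Ce^{-\beta\operatorname{Re}\{(\ell^0)^2\}}$. By (21), this is bounded by the right side of (22). It remains to bound the terms in which $\Theta(\sqrt\beta\ell)$ is not differentiated.

- If $z_0\notin S$, then by (20) their squared modulus is at most $C(1+e^{-\beta\operatorname{Re}\{(\ell^0)^2\}})$. This suffices, because $U_\kappa(z_0)>D$.
- If $z_0\in S$, then near $z_0$ we have $\phi-\varsigma(z_0)=\vartheta\{\Theta(\sqrt\beta\ell)-\varsigma(z_0)\}$. By (20) and the second part of (21), the factor in braces has squared modulus at most $Ce^{-\beta\operatorname{Re}\{(\ell^0)^2\}}$.

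This proves (22). Lemma 14 now yields $g\in\mathcal P_{\kappa\beta+1}$ with $\|\nabla(g-\phi)\|^2\le e^{-\beta(D+\eta)+o(\beta)}$.

**Step 3: conclusion.** For real $|x|<r$, the identity $\Theta''(\zeta)=-\zeta\Theta'(\zeta)$ gives
$$\mathscr L\phi=-\beta^{3/2}\,\Theta'(\sqrt\beta\ell)\,\mathcal R .$$
We use (19) and (21) on this ball, (22) outside it, and $U_\kappa\le U$ on $\mathbb R^d$. This gives
$$\|\mathscr L\phi\|^2\le C\beta^{3+d/2}e^{-\beta D}\int(|x|+\beta^{-1/2})^{2N+2}e^{-c\beta|x|^2}dx+\beta^Ce^{-\beta(D+\eta)}\le C\beta^{2-N}e^{-\beta D}.$$
By (14) and (5), $\|\nabla\phi^\perp\|^2\le C\beta^{-N}\lambda$. With $a=\pi(\phi\psi)$, it follows that
$$\|\nabla(g-a\psi)\|^2\le C\beta^{-N}\lambda .$$
On $\mathbb R^d$, the function $\phi$ is uniformly bounded and equals $\pm1$ near $x_\pm$. Hence $a\to2\sqrt{m_+m_-}>0$.

Finally, put $b=\pi(f\psi)$. Up to a constant, $\hat f=b\psi/\lambda+\hat f^\perp$, and $\|\nabla\hat f^\perp\|^2\le C/\beta$ by (14). By (3),
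$$\sigma^2\Big(f+\frac b{a\lambda}\mathscr Lg\Big)\le\frac{4b^2}{a^2\lambda^2}\|\nabla(g-a\psi)\|^2+4\|\nabla\hat f^\perp\|^2\le\frac{C\beta^{-N}}\lambda .$$
Together with (15), this proves the theorem. ∎

### 5.4 Proof of Theorem 4

For $g\in\mathcal P_{\kappa\beta}$, Lemma 13, (5) and (14) give
$$\sigma^2(\mathscr Lg)=2\lambda\,\pi(g\psi)^2+2\|\nabla g^\perp\|^2\le\big\{e^{\beta(2D_{\kappa/2}-D)+o(\beta)}+1\big\}\|\mathscr Lg\|^2 .$$
Since $\sigma$ is a seminorm and $\sigma^2(f)=e^{\beta D+o(\beta)}$, we obtain
$$\left|\frac{\sigma(f+\mathscr Lg)}{\sigma(f)}-1\right|\le e^{-\beta\theta/2+o(\beta)}\|\mathscr Lg\| .$$
The function $-\mathscr Lg_{\rm zv}$ is an orthogonal projection of $\tilde f$, so $\|\mathscr Lg_{\rm zv}\|\le\|\tilde f\|\le C$. This proves the first assertion. Under the hypothesis of the second, the left side is bounded away from zero for $g=g_\beta$. Thus $\|\mathscr Lg_\beta\|\ge e^{\beta\theta/2-o(\beta)}$, and the same bound holds for $\|\tilde f+\mathscr Lg_\beta\|$. ∎

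## 6 Proof of Theorem 8

**Step 1: the envelope.** For $\kappa\le1$, let
$$v(\zeta)=\operatorname{Re}\Big\{\zeta^2-2\int_{\sqrt\kappa}^\zeta\sqrt{s^2-\kappa}\,ds\Big\},$$
where the square root is asymptotic to $s$ at infinity. Up to a constant, $v(\zeta)$ is $\kappa$ times the integral of $\log|\zeta-s|$ against the semicircle law on $[-\sqrt\kappa,\sqrt\kappa]$. On $\mathbb R$ it is even, increasing in $|\zeta|$ and at most $\zeta^2$, with equality on that interval.

Hence $v(z^2-1)$ is a competitor in (6). It equals $U$ on the real set $\{|x^2-1|\le\sqrt\kappa\}$, is harmonic elsewhere, and is $2\kappa\log|z|+O(1)$ at infinity. By the maximum principle it dominates every competitor, so it equals $U_\kappa$. Proposition 7 gives
$$D_\kappa=v(1)=1-2\int_{\sqrt\kappa}^1\sqrt{s^2-\kappa}\,ds,$$
which is the stated formula. In particular $\kappa_c=1$.

**Step 2: exact formulas.** Let $p_n$ be the orthonormal polynomials of $\pi$. They form a basis of $\mathrm L^2(\pi)$ and satisfy $xp_n=a_{n+1}p_{n+1}+a_np_{n-1}$, with $a_0=0$ and $a_n>0$ for $n\geq1$. Let $\partial^*u=-u'+\beta U'u$ be the adjoint of differentiation, so that $\mathscr Lg=-\partial^*g'$. By degree, parity and orthogonality,
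$$\partial^*p_n=A_np_{n+1}+B_np_{n+3},\qquad A_n=\frac{n+1}{a_{n+1}},\qquad B_n=4\beta a_{n+1}a_{n+2}a_{n+3}.$$
We also have $A_n=\beta\pi(U'p_np_{n+1})$. With $r_n=a_n^2$, this gives Freud's equation [Fre76],

$$4r_n(r_{n-1}+r_n+r_{n+1}-1)=n/\beta. \tag{23}$$

All sums below run over even indices. For even $n$, define
$$w_0=1,\qquad w_{n+2}=-\frac{A_n}{B_n}w_n,\qquad\Sigma_n=\sum_{j\le n}w_j^2,\qquad c_n=\frac{a_1}{A_nw_n}.$$
Let $P_n(x)=\int_0^xp_n$. The relations $\pi(P_n\,\partial^*p_j)=\delta_{nj}$ show that
$$P_n=(A_nw_n)^{-1}\sum_{j\le n}w_jp_{j+1}.$$
If $u$ is an odd polynomial, then $\hat u'$ is even and $\pi(\hat u'p_n)=\pi(uP_n)$. In particular $\hat f'=\sum c_np_n$.

By symmetry, both criteria have odd minimizers. Let $m$ be the least even integer with $m\ge\lfloor\kappa\beta\rfloor$. The derivatives of the odd elements of $\mathcal P_{\kappa\beta}$ form the span of the $p_n$ with $n<m$ even.

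The orthogonal complement of the corresponding $\partial^*p_n$ in $\operatorname{span}(p_1,p_3,\dots,p_{m+1})$ is spanned by $P_m$. Projecting $f=a_1p_1$ on it gives the Zero Variance residual,
$$u=f+\mathscr Lg_{\rm zv}=\frac{a_1}{\Sigma_m}\sum_{j\le m}w_jp_{j+1}.$$
Hence $\|u\|^2=a_1^2/\Sigma_m$ and $\pi(uP_n)=c_n\Sigma_{\min(n,m)}/\Sigma_m$. We conclude that

$$\sigma^2(f)=2\sum_nc_n^2,\qquad\sigma^2_{\rm cv}(\kappa)=2\sum_{n\ge m}c_n^2,\qquad\sigma^2_{\rm zv}(\kappa)=\sigma^2_{\rm cv}(\kappa)+2\sum_{n<m}c_n^2\,\frac{\Sigma_n^2}{\Sigma_m^2}. \tag{24}$$

**Step 3: asymptotics of $c_n$.** Equation (23) gives
$$r_n\le1+\sqrt{n/\beta},\qquad r_n\ge\frac{n}{4\beta(r_{n-1}+r_n+r_{n+1})}.$$
So $r_n\asymp1$ for $\beta/2\le n\le T\beta$, for any fixed $T$. The same then holds for the ratio
$$|c_{n+2}/c_n|=4\beta a_{n+1}a_{n+2}a_{n+3}^2/(n+3).$$

To find its limit we adapt Freud's comparison of upper and lower limits. Suppose that $n/\beta\to t\in(1,\infty]$, and put $\tau=t^{-1/2}<1$. Any subsequential limit $(\rho_j)_{j\in\mathbb Z}$ of $r_{n+j}/\sqrt{n/\beta}$ is bounded and nonnegative, and satisfies
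$$4\rho_j(\rho_{j-1}+\rho_j+\rho_{j+1}-\tau)=1 .$$
Its supremum $L$ and infimum $l$ therefore satisfy
$$4L(L+2l-\tau)\le1\le4l(l+2L-\tau).$$
Subtracting gives $(L-l)(L+l-\tau)\le0$. If $L>l$, then $L+l\le\tau$, and so $1\le4lL\le\tau^2$, which is false. Hence $\rho_j$ is the constant $\rho>0$ with $4\rho(3\rho-\tau)=1$. Solving, we find $1/(4\rho^2)=\varrho(t)$, with $\varrho(\infty)=3$. Thus for every $\eta>0$,

$$|c_n/c_{n+2}|=\varrho(n/\beta)+o(1)\qquad\text{uniformly for }n\ge(1+\eta)\beta. \tag{25}$$

By Theorem 3 and (24), the indices with $|n/\beta-1|\le\eta$ carry a fraction tending to one of $\sum c_n^2=e^{\beta+o(\beta)}$. Consecutive ratios are bounded above and below in this range. So $|\beta^{-1}\log c_n^2-1|\le C\eta+o(1)$ throughout it. Combining this with (25) and letting $\eta\downarrow0$, we obtain, uniformly for $\beta\le n\le T\beta$,

$$c_n^2=e^{\beta J(n/\beta)+o(\beta)},\qquad w_n^2=\frac{a_1^2}{A_n^2c_n^2}=e^{-\beta J(n/\beta)+o(\beta)}. \tag{26}$$

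Here we used $a_1^2=\pi(x^2)\to1$.

**Step 4: conclusion.** For $\kappa>1$, (25) shows that $\sigma^2_{\rm cv}(\kappa)\asymp c_m^2$, so the rate is $J(\kappa)$. The rate for $\kappa\le1$ follows by monotonicity in $\kappa$, since $J(1)=1$.

For the Zero Variance method, note that
$$\sigma^2_{\rm zv}(\kappa)\le\frac{2\|u\|^2}{\lambda}=\frac{2a_1^2}{\lambda\Sigma_m},$$
while $\sigma^2(f)\sim2/\lambda$ by (15). Since $\Sigma_m\ge1$, Theorem 4 forces $\Sigma_m\to1$ when $\kappa=3/2$. By (26), the same holds for every $\kappa<\kappa_1$. For such $\kappa$, (24) gives $\sigma^2_{\rm zv}(\kappa)/\sigma^2(f)\to1$.

Now let $\kappa\ge\kappa_1$. For $3\beta/2\le n\le m$, (26) gives
$$\beta^{-1}\log\Sigma_n=\max\{0,-J(n/\beta)\}+o(1).$$
In the last sum of (24), the indices $n\le3\beta/2$ contribute $e^{\beta(1+2J(\kappa))+o(\beta)}$. Each remaining term has rate $|J(n/\beta)|+2J(\kappa)$, which is at most $\max\{1+2J(\kappa),J(\kappa)\}+o(1)$. Adding $\sigma^2_{\rm cv}(\kappa)$, we find that $\sigma^2_{\rm zv}(\kappa)$ has rate $\max\{1+2J(\kappa),J(\kappa)\}$, as stated. ∎

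## Appendix: proof of Proposition 5

We choose a target whose reciprocal density is a polynomial on $[-2,2]$, with a barrier built from a Chebyshev polynomial.

**Step 1: the potential.** Let $n$ be a large integer, $\delta=n^{-1/2}$ and $I=\{x\in\mathbb R:\delta\le|x|\le2\}$. Put
$$\xi(x)=\frac{4+\delta^2-2x^2}{4-\delta^2},\qquad s=G(\xi(0))=\log\frac{2+\delta}{2-\delta}.$$
Then $\xi^{-1}([-1,1])=I$, and $s\sim n^{-1/2}$ as $n\to\infty$. Let $T=T_n\circ\xi$, where $T_n$ is the Chebyshev polynomial. Thus $|T|\le1$ on $I$, and $\max_{[-2,2]}|T|=T(0)=\cosh(ns)$. Define
$$q(x)=1+\frac19\int_1^xt(t^2-1)\{2+T(t)^2\}\,dt .$$
This is an even polynomial of degree $4n+4$. Its real critical points are $0$ and $\pm1$, and they are nondegenerate. With $X=x^2-1$,
$$q\ge1+\frac{X^2}{18}\ \text{ on }\mathbb R,\qquad q\le1+\frac{X^2}{12}\ \text{ on }I,\qquad q=1+aX^2+O(|X|^3)\ \text{ as }X\to0,$$
where $a\in[1/18,1/12]$.

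Set $D=\log q(0)$. Applying (17) to $T$ as a polynomial in $t^2\in[0,1/2]$ gives $cn^{-2}T(0)^2\le q(0)\le1+T(0)^2$, with an absolute constant $c$. Hence $D=2ns+O(\log n)$.

Let $m=\lceil81(D+1)\rceil=O(\sqrt n)$ and
$$\rho=(1-aX^2)(1-X^4/81)^m .$$
Then

$$q\rho^2\le e^{-X^2/36}\ \text{ on }[-2,2],\qquad q\rho=1+O(|X|^3)\ \text{ as }X\to0. \tag{27}$$

On $I$, the first bound follows from $2a-1/12\ge1/36$. For $|x|\le\delta$ we have $X^4\ge1/2$, so $q\rho^2\le e^{D-m/81}\le e^{-1}$.

For $|x|\ge2$, put $\bar\rho(x)=\max_{2\le t\le|x|}|\rho(t)|$. Let $\omega(x)=Mx^2e^{-1/(x^2-4)}$ for $|x|>2$, and $\omega=0$ on $[-2,2]$. Since $\bar\rho(2)=0$, we can choose $M>0$ so large that

$$q\bar\rho^2e^{-\omega}\le e^{-x^2}\qquad\text{for }|x|\ge2. \tag{28}$$

The potential $U=\log q+\omega$ satisfies H1 and H2, with $x_\pm=\pm1$ and barrier $D$.

**Step 2: a lower bound on $\kappa_c$.** We have $U\le1$ on $I$. The function $G\circ\xi$ vanishes on $I$, is harmonic elsewhere, and is $2\log|z|+O(1)$ at infinity. By the maximum principle, $U_\kappa\le1+\kappa\,G\circ\xi$. Since $U_{\kappa_c}(0)=D$ by Proposition 7,
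$$\kappa_c\ge(D-1)/s=(2+o(1))\,n\qquad\text{as }n\to\infty .$$

**Step 3: a good least squares fit.** Fix $n$, and let $\beta$ be an integer. Put $F(x)=\int_x^2t\rho(t)^\beta dt$, which is an even polynomial, and define $g$ by $g'=q^\beta F$. For large $\beta$, we have $g\in\mathcal P_{\kappa\beta}$ with $\kappa=4n+8m+9$. A direct computation gives
$$\mathscr Lg=-q^\beta\,(x\rho^\beta+\beta\omega'F).$$
For $|x|>2$ we have $|F|\le x^2\bar\rho^\beta$. By (28), this region makes an exponentially small contribution to $\|f+\mathscr Lg\|^2$.

The contribution of $[-2,2]$ is at most
$$C\sqrt\beta\int_{-2}^2\{1-(q\rho)^\beta\}^2q^{-\beta}\,dx .$$
By (27), the integrand is at most $Ce^{-c\beta X^2}$, and it tends to zero when $\sqrt\beta X$ is held fixed. Dominated convergence gives $\|f+\mathscr Lg\|\to0$. Hence
$$\sigma^2_{\rm zv}(\kappa)\le\frac2\lambda\|f+\mathscr Lg_{\rm zv}\|^2\le\frac2\lambda\|f+\mathscr Lg\|^2=o(\sigma^2(f)).$$
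Finally, $\kappa=(4+o(1))\,n$ as $n\to\infty$. By Step 2, $\kappa<(2+\varepsilon)\kappa_c$ for large $n$. ∎
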